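\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Ss}{\mathcal{S}}
\newcommand{\As}{\mathcal{A}}
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\lip}[1]{\|#1\|_L}
\newcommand{\Adv}[1]{\mathbb{A}_{\pi,p}^{#1}}

\title{A Short Proof of the Performance Improvement Bounds\\
for Lipschitz Configurable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Configurable Markov Decision Process (Conf-MDP), both the policy and the
transition model can be updated. For Lipschitz Conf-MDPs, \citet{metelli2024}
bounded the gain of an update from below by its expected advantage minus a
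Wasserstein penalty. In this paper, we obtain that theorem, with the same
constant, from a single equation: the Bellman equation for the difference of
the two value functions. We take its mean and its Lipschitz semi-norm. No
performance difference lemma and no comparison of state distributions is
needed. We also give short proofs of the accompanying bound on the
$\gamma$-discounted stationary distributions and of the decoupled improvement
bound, whose explicit constants we correct.
\end{abstract}

\section{Introduction}
\emph{Configurable Markov Decision Processes} \citep[Conf-MDPs,][]{metelli2018}
describe decision problems in which the dynamics of the environment, called the
\emph{configuration}, can be tuned together with the policy. Before adopting a
new policy-configuration pair, one would like to certify its performance from
the states that the current pair visits. Certificates of this kind underlie
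\emph{safe} \citep{kakade2002,pirotta2013} and \emph{trust-region}
\citep{schulman2015} methods.

\citet{metelli2024} established such a certificate for Lipschitz Conf-MDPs, the
\emph{coupled} performance improvement bound. Its proof has three stages. The
performance difference lemma writes the gain as the mean of the relative
advantage under the state distribution of the new pair. A separate theorem
bounds the Wasserstein distance between that distribution and the current one.
Finally, one distribution is exchanged for the other.

In this paper, we prove the bound without introducing the state distribution of
the new pair. The difference $D$ of the two value functions is itself a value
function: it satisfies $D=A+\gamma P'D$, where $A$ is the relative advantage
and $P'$ is the new transition kernel. The mean of this equation under the
\emph{current} distribution gives the exact error of the advantage term, and
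the same equation bounds the Lipschitz semi-norm of $D$. These two facts are
the whole proof. The ingredients are classical, and for a fixed configuration
the exact error was found by \citet{tomczak2019}. Our contribution is the
shorter derivation.

Section~\ref{sec:prelim} sets the notation, and Section~\ref{sec:lc} proves the
only lemma we need. Section~\ref{sec:dist} treats the $\gamma$-discounted
stationary distributions; nothing later depends on it. After recalling the
advantage functions (Section~\ref{sec:adv}), we prove the main result
(Theorem~\ref{thr:main}) and its decoupled form (Theorem~\ref{thr:dec}) in
Section~\ref{sec:pi}, where we also compare the arguments with earlier ones.

\section{Preliminaries}\label{sec:prelim}
In this section, we fix the notation for kernels and distances
(Section~\ref{sec:math}) and for Conf-MDPs (Section~\ref{sec:cmdp}).

\subsection{Mathematical Background}\label{sec:math}
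\paragraph{Probability}
All spaces are metric, products carry the sum of the metrics, and all functions
are taken to be measurable. We write $\nu f=\int f\,\de\nu$. A Markov kernel
$k$ from $\Xs$ to $\Ys$ acts on functions on $\Xs\times\Ys$ by
$(kF)(x)=\int k(\de y|x)F(x,y)$.

\paragraph{Lipschitz Continuity and Wasserstein Distance}
A real function $f$ is \emph{Lipschitz continuous} (LC) if
$\lip{f}=\sup_{x\neq\bar x}|f(x)-f(\bar x)|/d(x,\bar x)$ is finite. The
Wasserstein distance $\W(\nu',\nu)$ is the supremum of $|\nu'f-\nu f|$ over
bounded $f$ with $\lip{f}\le1$ \citep{villani2009}. By truncation and dominated
convergence, admitting unbounded integrable $f$ does not change the supremum.
Thus, for every LC function integrable under both measures:
\begin{equation}\label{eq:dual}
|\nu'f-\nu f|\le\lip{f}\,\W(\nu',\nu).
\end{equation}
A kernel $k$ is $L_k$-LC if
$\W(k(\cdot|x),k(\cdot|\bar x))\le L_k\,d(x,\bar x)$ for all $x,\bar x$.

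\subsection{Configurable Markov Decision Processes}\label{sec:cmdp}
A Conf-MDP $\mathcal{C}=(\Ss,\As,r,\gamma)$ consists of a state space, an
action space, a reward $r(s,a,s')$, and a discount factor $\gamma\in[0,1)$. A
policy $\pi$ is a kernel from $\Ss$ to $\As$, and a configuration $p$ is a
kernel from $\Ss\times\As$ to $\Ss$. When $p$ acts on a function $g$ of the
state alone, $g$ is evaluated at the next state. The state-state kernel $P$ is
then given by $Pg=\pi pg$.

To keep questions of convergence out of the way, we write the proofs for
bounded $r$. Appendix~\ref{apx:unb} checks them for unbounded rewards, under
the integrability that is implicit in \citet{metelli2024}.

\paragraph{Value Functions}
For bounded $f$, the Bellman equation $g=f+\gamma Pg$ has exactly one bounded
solution, $g=\sum_{t\ge0}(\gamma P)^tf$, as iterating it shows. The state value
function $V$ is the solution for $f=\pi pr$. The three value functions are
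related by:
\[
U(s,a,s')=r(s,a,s')+\gamma V(s'),\qquad Q=pU,\qquad V=\pi Q.
\]
For an initial state distribution $\rho$, the expected return is $J=\rho V$.

\paragraph{$\gamma$-discounted Stationary Distributions}
The distribution $\mu=(1-\gamma)\sum_{t\ge0}\gamma^t\rho P^t$ is equivalently
defined by $\mu=(1-\gamma)\rho+\gamma\mu P$. Applied to a $\mu$-integrable
function $g$, this definition reads:
\begin{equation}\label{eq:flow}
(1-\gamma)\rho g=\mu(g-\gamma Pg).
\end{equation}

\paragraph{Two Pairs}
The symbols $P,V,Q,U,J,\mu$ always refer to the current pair $(\pi,p)$, and
their primed versions to the new pair $(\pi',p')$. The size of the update is
measured by:
\begin{gather*}
\varepsilon=\int\mu(\de s)\,\W\big(P'(\cdot|s),P(\cdot|s)\big),\qquad
\varepsilon_\pi=\int\mu(\de s)\,\W\big(\pi'(\cdot|s),\pi(\cdot|s)\big),\\
\varepsilon_p=\int\mu(\de s)\pi(\de a|s)\,
\W\big(p'(\cdot|s,a),p(\cdot|s,a)\big).
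\end{gather*}

\section{Lipschitz Configurable Markov Decision Processes}\label{sec:lc}
In this section, we state the regularity conditions of \citet{metelli2024} and
their effect on the Bellman equation. The Conf-MDP is $L_r$-LC if
$\lip{r}\le L_r$. We call a pair $(\pi,p)$ LC if $\pi$ is $L_\pi$-LC and $p$ is
$L_p$-LC, and we abbreviate:
\[
L=L_p(1+L_\pi),\qquad L'=L_{p'}(1+L_{\pi'}).
\]
The following estimates are standard \citep{hinderer2005,rachelson2010}.

\begin{lemma}\label{lem:lip}
(i) If $k$ is an $L_k$-LC kernel, then $\lip{kF}\le(1+L_k)\lip{F}$. If $F(x,y)$
depends on $y$ only, then $\lip{kF}\le L_k\lip{F}$.

(ii) If $(\pi,p)$ is LC and $\gamma L<1$, the solution
$g=\sum_{t\ge0}(\gamma P)^tf$ of $g=f+\gamma Pg$ satisfies
$\lip{g}\le\lip{f}/(1-\gamma L)$.
\end{lemma}

\begin{proof}
(i) In $\int k(\de y|x)F(x,y)$, replace $x$ by $\bar x$ first in $k$ and then
in $F$. The first replacement changes the integral by at most
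$L_k\lip{F}\,d(x,\bar x)$, by~\eqref{eq:dual}. The second changes it by at most
$\lip{F}\,d(x,\bar x)$, and by nothing if $F$ depends on $y$ only.
(ii) By (i), $\lip{Pf}=\lip{\pi pf}\le L\lip{f}$. Hence
$\lip{g}\le\sum_{t\ge0}(\gamma L)^t\lip{f}$.
\end{proof}

\section{Bound on the $\gamma$-discounted Stationary Distribution}
\label{sec:dist}
In this section, we recover the two bounds of \citet[Section~4]{metelli2024}.
They involve neither the reward nor any regularity of the current pair.

\subsection{Coupled Bound}
\begin{theorem}\label{thr:dist}
If $(\pi',p')$ is LC and $\gamma L'<1$, then
$\W(\mu',\mu)\le\gamma\varepsilon/(1-\gamma L')$.
\end{theorem}

\begin{proof}
Let $f$ be bounded with $\lip{f}\le1$, and let
$g=\sum_{t\ge0}(\gamma P')^tf=f+\gamma P'g$. By~\eqref{eq:flow}:
\[
\mu'f=(1-\gamma)\rho g=\mu(g-\gamma Pg)=\mu f+\gamma\mu(P'-P)g.
\]
By~\eqref{eq:dual} and Lemma~\ref{lem:lip},
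$|\mu(P'-P)g|\le\varepsilon\lip{g}\le\varepsilon/(1-\gamma L')$.
\end{proof}

\subsection{Decoupled Bound}
\begin{corollary}
Under the same hypotheses,
$\W(\mu',\mu)\le\gamma(\varepsilon_p+L_{p'}\varepsilon_\pi)/(1-\gamma L')$.
\end{corollary}

\begin{proof}
In the last step above, write $(P'-P)g=\pi(p'-p)g+(\pi'-\pi)p'g$. Since
$\lip{p'g}\le L_{p'}\lip{g}$, inequality~\eqref{eq:dual} gives
$|\mu(P'-P)g|\le(\varepsilon_p+L_{p'}\varepsilon_\pi)\lip{g}$.
\end{proof}

\section{Relative Advantage Functions}\label{sec:adv}
In this section, we write the relative advantages of \citet{metelli2018} in
kernel notation. The \emph{coupled relative advantage} is the gain from
following the new pair for one step and the current pair afterwards. This
function and its expectation are:
\[
A=A_{\pi,p}^{\pi',p'}=\pi'p'U-V,\qquad\Adv{\pi',p'}=\mu A.
\]
Changing only the policy, or only the configuration, gives the expected
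\emph{decoupled} advantages:
\begin{equation}\label{eq:adv}
\Adv{\pi',p}=\mu(\pi'Q-V)=\mu(\pi'-\pi)Q,\qquad
\Adv{\pi,p'}=\mu\pi(p'U-Q)=\mu\pi(p'-p)U.
\end{equation}

\section{Bound on the Performance Improvement}\label{sec:pi}
In this section, we prove the coupled (Section~\ref{sec:coupled}) and decoupled
(Section~\ref{sec:dec}) bounds of \citet[Section~6]{metelli2024}. We state both
in two-sided form, which contains the original lower bounds. We also list the
conditions $\gamma L'<1$ and, for the decoupled bound, $\gamma L<1$. The
original statements inherit them from the results invoked in their proofs.

\subsection{Coupled Bound}\label{sec:coupled}
\begin{theorem}[Coupled Bound]\label{thr:main}
Let $\mathcal{C}$ be an $L_r$-LC Conf-MDP, let $(\pi,p)$ be any pair, and let
$(\pi',p')$ be an LC pair with $\gamma L'<1$. Whenever $\lip{A}$ is finite:
\[
\left|J'-J-\frac{\Adv{\pi',p'}}{1-\gamma}\right|
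\le\frac{\gamma\,\lip{A}}{(1-\gamma)\big(1-\gamma L_{p'}(1+L_{\pi'})\big)}
\int\mu(\de s)\,\W\big(P'(\cdot|s),P(\cdot|s)\big).
\]
\end{theorem}

\begin{proof}
Let $D=V'-V$. Since $D-A=\pi'p'(U'-U)$ and the rewards cancel in $U'-U$:
\begin{equation}\label{eq:gap}
D=A+\gamma P'D.
\end{equation}
Insert this in~\eqref{eq:flow} with $g=D$:
\begin{equation}\label{eq:exact}
(1-\gamma)(J'-J)=\mu(D-\gamma PD)=\Adv{\pi',p'}+\gamma\mu(P'-P)D.
\end{equation}
By~\eqref{eq:dual}, $|\mu(P'-P)D|\le\varepsilon\lip{D}$. By~\eqref{eq:gap} and
Lemma~\ref{lem:lip}, $\lip{D}\le\lip{A}/(1-\gamma L')$.
\end{proof}

The penalty is therefore the one-step displacement of the dynamics, multiplied
by the slope of the value difference. The original theorem also asks the
current pair to be LC, which this proof does not use.

\subsection{Decoupled Bound}\label{sec:dec}
To separate the policy from the configuration, we apply~\eqref{eq:flow} to $V'$
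and $V$ and group the terms differently. Let $K=(1+L_\pi)(1+L_p)$ and
$K'=(1+L_{\pi'})(1+L_{p'})$.

\begin{theorem}[Decoupled Bound]\label{thr:dec}
Let $\mathcal{C}$ be an $L_r$-LC Conf-MDP, and let both pairs be LC, with
$\gamma L<1$ and $\gamma L'<1$. Then:
\[
\left|J'-J-\frac{\Adv{\pi',p}+\Adv{\pi,p'}}{1-\gamma}\right|
\le c_1\varepsilon_p+c_2\varepsilon_\pi,
\]
where
$c_2=\frac{L_r}{1-\gamma}\big(\frac{K}{1-\gamma L}+\frac{K'}{1-\gamma L'}\big)$
and $c_1=\gamma c_2$.
\end{theorem}

\begin{proof}
By~\eqref{eq:flow}, $(1-\gamma)J'=\mu(V'-\gamma PV')$ and
$(1-\gamma)J=\mu\pi pr$. Therefore:
\[
(1-\gamma)(J'-J)=\mu(\pi'p'U'-\pi pU')=\mu(\pi'-\pi)Q'+\mu\pi(p'-p)U'.
\]
Subtract~\eqref{eq:adv} and apply~\eqref{eq:dual}, with $D=V'-V$ as before:
\begin{align}
\big|(1-\gamma)(J'-J)-\Adv{\pi',p}-\Adv{\pi,p'}\big|
&=\big|\mu(\pi'-\pi)(Q'-Q)+\gamma\mu\pi(p'-p)D\big|\notag\\
&\le\lip{Q'-Q}\,\varepsilon_\pi+\gamma\lip{D}\,\varepsilon_p.\label{eq:dec}
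\end{align}
Lemma~\ref{lem:lip} gives:
\[
\lip{V}\le\frac{KL_r}{1-\gamma L},\qquad
\lip{Q}\le(1+L_p)L_r+\gamma L_p\lip{V}
\le\frac{(1+L_p)L_r}{1-\gamma L}\le\frac{KL_r}{1-\gamma L}.
\]
The same holds with primes, and the triangle inequality in~\eqref{eq:dec}
yields the constants.
\end{proof}

\paragraph{The Original Constants}
The statement in \citet{metelli2024} asks for constants depending only on
$\gamma$ and the five Lipschitz constants, as ours do. Its proof gives values
in terms of $\lip{U}$, and \eqref{eq:dec} yields this form too. Let
$B=(K+K')\lip{U}$. Since $A=\pi'p'U-\pi pU$, Lemma~\ref{lem:lip} gives
$\lip{A}\le B$, so that $\lip{D}\le B/(1-\gamma L')$. Since
$Q'-Q=p'U-pU+\gamma p'D$, it also gives
$\lip{Q'-Q}\le B+\gamma L_{p'}\lip{D}$. Hence Theorem~\ref{thr:dec} holds with:
\[
c_1=\frac{\gamma B}{(1-\gamma)(1-\gamma L')},\qquad
c_2=\frac{(1+\gamma L_{p'})B}{(1-\gamma)(1-\gamma L')}.
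\]
The original values are these with $2K'$ in place of $K+K'$. We thus match or
improve them whenever $K\le K'$, for instance when the two pairs share their
Lipschitz constants. When $K>K'$, the original values can fail.
Appendix~\ref{apx:ex} shows this, and also that $\gamma L<1$ cannot be dropped.

\subsection{Comparison with Existing Proofs}
The proof of the coupled bound in \citet{metelli2024} goes through the
performance difference lemma $(1-\gamma)(J'-J)=\mu'A$
\citep{kakade2002,metelli2018} and then through Theorem~\ref{thr:dist}.
\citet{saleh2022} follow the same plan for policy updates. The second stage can
be shortened, either as in Section~\ref{sec:dist} or by a contraction argument
on distributions in the style of \citet{pirotta2015}. The plan still needs one
result to introduce $\mu'$ and another to remove it. The proof of
Theorem~\ref{thr:main} needs neither, and in its entirety it is about as long
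as the shortened second stage.

The closest precedent for our argument is Lemma~5 of \citet{tomczak2019}. It
expresses the error of the advantage term through $Q'-Q$, is equivalent
to~\eqref{eq:exact} when $p=p'$, and is used there to recover total variation
bounds. Pairing a Wasserstein model error with a Lipschitz value function is
also familiar from variants of the simulation lemma
\citep{kearns2002,gelada2019,dann2026}. Those variants involve the semi-norm of
a single value function. Using the difference $D$ instead produces the
advantage term and the factor $\lip{A}$, which vanishes when the pairs
coincide.

In Theorem~\ref{thr:dist}, the auxiliary function $g$ is the one used by
\citet{metelli2024}. We dispense with the resolvent identity for $\mu'-\mu$ and
with the further Wasserstein recursion, between distributions started at two
states, that bounds $\lip{g}$ there. Finally, the original decoupled bound
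rests on the coupled bound, on the decoupled distribution bound, on two lemmas
that split the advantage, and on a term-by-term estimate of $\lip{A}$.
The computation leading to~\eqref{eq:dec} replaces this chain.

\section{Conclusions}
We have derived the coupled performance improvement bound for Lipschitz
Conf-MDPs from the Bellman equation of the value difference. The distribution
bound and the decoupled bound come from the same step, namely applying the
definition of $\mu$ to a suitable value function. Since~\eqref{eq:exact} is an
equality, any finer control of the value difference translates directly into a
smaller penalty.

\appendix

\section{Unbounded Rewards}\label{apx:unb}
In this appendix, we check convergence when $r$ is LC but unbounded. We assume
that $\rho$, $\mu$, the policies, and the configurations have finite first
moments, that the integrals defining the value functions and $A$ exist, and
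that $\sum_t\gamma^t\rho(P')^t|V|<\infty$. The original proofs presuppose this,
since they integrate arbitrary LC functions against these distributions, and
add and subtract $\mu'V$.

Let $f$ be LC, and let $\nu$ be $\rho$ or a Dirac measure. By~\eqref{eq:dual}
and Lemma~\ref{lem:lip}(i), the sequence $\nu(P')^t|f|$ changes from $t$ to
$t+1$ by at most $(L')^t\lip{f}\,\W(\nu P',\nu)$. As $\gamma\max\{1,L'\}<1$, it
follows that $\sum_t\gamma^t\nu(P')^t|f|<\infty$. So the series of
Lemma~\ref{lem:lip}(ii) converges absolutely for the new pair, and $V'$ is LC.
If the current pair is LC with $\gamma L<1$, the same is true of $V$. Then $D$
is LC and $(\gamma P')^nD\to0$, so iterating~\eqref{eq:gap} gives
$D=\sum_t(\gamma P')^tA$. Both proofs in Section~\ref{sec:pi} apply as written.

For the remaining cases of Theorem~\ref{thr:main}, use the LC function
$g=\sum_t(\gamma P')^tA$ in place of $D$. It solves~\eqref{eq:gap}, and
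telescoping $A=D-\gamma P'D$ gives
$\rho g=\rho D-\lim_n\gamma^n\rho(P')^nD=J'-J$. The proof uses no other
property of $D$.

\section{An Example for the Decoupled Constants}\label{apx:ex}
In this appendix, we justify the two claims at the end of
Section~\ref{sec:dec}. The example is of the one-action type with which
\citet{maran2022} study the Lipschitz constant of the value function.

Take $\Ss=[0,1]$, a single action, $\gamma>0$, $r(s,a,s')=s'$, and
$\rho=\delta_0$. For $\lambda\ge1$ and $x\in(0,1]$, let $p$ send $s$ to
$\min\{\lambda s,1\}$, and let $p'$ send every state to $x$. Then $L=\lambda$,
$L'=0$, $K'=1$, and:
\[
U(s,a,s')=\varphi(s'),\qquad
\varphi(y)=\sum_{t\ge0}\gamma^t\min\{\lambda^ty,1\}.
\]
Moreover, $\mu=\delta_0$, $J=0$, $J'=x/(1-\gamma)$, $\varepsilon_p=x$,
$\varepsilon_\pi=0$, $\Adv{\pi',p}=0$, and $\Adv{\pi,p'}=\varphi(x)$. No
Lipschitz constant depends on $x$, so the decoupled lower bound requires:
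\[
(1-\gamma)c_1\ge\lim_{x\downarrow0}\frac{\varphi(x)-x}{x}
=\sum_{t\ge1}(\gamma\lambda)^t.
\]
If $\gamma\lambda\ge1$, no finite $c_1$ works. If $\gamma\lambda<1$, then
$\lip{U}=1/(1-\gamma\lambda)$, and the requirement is
$(1-\gamma)c_1\ge\gamma\lambda\lip{U}$. The original value
$(1-\gamma)c_1=2\gamma\lip{U}$ violates it for $2<\lambda<1/\gamma$. The
discrepancy comes from a step of the original proof that replaces $\lip{V}$ by
$\lip{U}$, whereas here $\lip{V}=\lambda\lip{U}$.

\end{document}
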